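\documentclass[onecolumn,10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\K}{\mathbf{K}}

\begin{document}

\title{Last-iterate lower bounds for coordinate descent in regularized kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case primal rate of cyclic coordinate descent for regularized kernel methods with Lipschitz loss. After $k$ sweeps, its best iterate is known to have error $O(1/k)$, and so does the last iterate of the fixed-point (Jacobi) algorithm. We show that the last iterate of coordinate descent (Gauss-Seidel) has the slower rate $1/\sqrt{k}$. For every $k\geq 12$, we construct a support vector machine with $O(\log^4 k)$ examples in the unit disc of the plane and penalty $C=1$, on which the method, started from zero, has primal error at least $1/(9\sqrt{k})$ after $k$ sweeps. More generally, selecting or averaging among the last $r$ sweeps gives the rate $C^2/\sqrt{kr}$, which is sharp up to a polynomial in the number of examples. Any bound of order $1/k$ for the last iterate must have a constant exponential in the number of examples. The construction is explicit, and rests on an exact simulation of projected over-relaxation by ordinary coordinate updates.
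\end{abstract}

\section{Introduction}

Coordinate descent is a standard way to train support vector machines (SVM) and related models on large datasets \citep{Hsieh08}. When the solver is given a fixed number of passes over the data, it usually returns its last iterate. It is therefore natural to ask how good this iterate is for the learning problem
\begin{equation}\label{EQ01}
\min_{g\in\mathcal{H}_K}\left(\sum_{i=1}^{\ell}f_i(g(x_i))+\frac{\|g\|^2_{\mathcal{H}_K}}{2}\right),
\end{equation}
where $\mathcal{H}_K$ is a reproducing kernel Hilbert space and the losses $f_i$ are convex, but possibly non-differentiable.

\citet{Dinuzzo10} treats fixed-point iteration and coordinate descent as the Jacobi and Gauss-Seidel methods for a single non-linear equation. For both, that paper states that the objective values converge to the minimum of (\ref{EQ01}). Later work has provided rates for Lipschitz losses. The fixed-point algorithm has error $O(1/k)$ after $k$ iterations \citep{Kim16}. The same order holds for the best iterate among $k$ sweeps of cyclic coordinate descent \citep{Beck15}, and for an averaged or randomly chosen iterate when coordinates are sampled independently \citep{Shalev13}. The constants are polynomial in $\ell$ and do not depend on the conditioning of the data. For the last iterate of the cyclic method, these analyses only give $O(1/\sqrt{k})$.

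In this paper, we prove that the exponent $1/2$ cannot be improved, already for a linear SVM in the plane. The Gauss-Seidel method thus has a worse exponent than the Jacobi method. In the example, coordinate descent reaches a duality gap $\varepsilon$, and further training raises the primal error to $\sqrt{\varepsilon}$, up to logarithmic factors. We first recall the dual interpretation of the two algorithms and the upper bounds that follow from it. Then, we state the lower bound, and show that the number of examples it uses is optimal up to the power of the logarithm. Finally, we describe the construction. All the proofs are in the appendix.

\section{Dual characterization}

Let $\K$ be the kernel matrix, with entries $K_{ij}$, and let $f(z)=\sum_i f_i(z_i)$. By the representer theorem, problem (\ref{EQ01}) reduces to
\begin{equation}\label{EQ02}
F^*:=\min_{c\in\mathbb{R}^{\ell}}F(c),\qquad F(c)=f(\K c)+\frac{c^T\K c}{2}.
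\end{equation}

\begin{defin}[Normalized problem]
Problem (\ref{EQ02}) is \emph{normalized with penalty $C\geq 1$} if $\K$ is positive semidefinite with $0<K_{ii}\leq 1$, each $f_i$ is non-negative, convex and $C$-Lipschitz, and $f(0)\leq C^2\ell^2$.
\end{defin}

The main example is the SVM without bias term, where $f_i(z)=C(1-y_iz)_+$ and $y_i=\pm1$. Denoting by $f^*$ the convex conjugate of $f$, define the dual functional, the dual error and the duality gap by
\[
D(c):=f^*(-c)+\frac{c^T\K c}{2},\qquad E(c):=D(c)+F^*,\qquad G(c):=F(c)+D(c).
\]
The dual error is non-negative (see Appendix A). Hence, the gap bounds both $E(c)$ and the \emph{primal error} $F(c)-F^*$.

The algorithms of \citet{Dinuzzo10} are written in terms of the resolvents
\[
J_{\alpha}:=\left(\mathbf{I}+\alpha(\partial f)^{-1}\right)^{-1},\qquad J^i_{\alpha}:=\left(\mathbf{I}+\alpha(\partial f_i)^{-1}\right)^{-1},
\]
which are the proximal maps of $\alpha f^*$ and $\alpha f_i^*$. Throughout the paper, the initial point is $c^0=0$ and logarithms are natural. Table \ref{TAB01} summarizes the rates.

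\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Algorithm & Output & Primal error & Upper bound & Lower bound\\
\hline
Fixed-point & last iterate & $C^2/k$ & Theorem \ref{THM01} & \\
Cyclic descent & best of last $k/2$ & $C^2/k$ & Theorem \ref{THM02} & Corollary \ref{COR01}\\
Cyclic descent & best of last $r$ & $C^2/\sqrt{kr}$ & Theorem \ref{THM02} & Corollary \ref{COR01}\\
Cyclic descent & last iterate & $C^2/\sqrt{k}$ & Theorem \ref{THM02} & Corollary \ref{COR01}\\
\hline
\end{tabular}
\caption{Rates after $k$ passes on normalized problems, up to factors polynomial in $\ell$. The upper bounds follow from known arguments. The lower bound is the main result of this paper.}
\label{TAB01}
\end{table}

\section{Fixed-point algorithms}

The fixed-point algorithm
\begin{equation}\label{EQ03}
c^{t}=-J_{\alpha}(\alpha\K c^{t-1}-c^{t-1})
\end{equation}
is the proximal gradient method applied to $D$. The order $1/k$ for its duality gap is due to \citet{Kim16}. For comparison with coordinate descent, we record it in our normalization.

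\begin{thm}\label{THM01}
If the problem is normalized and $1/\ell\leq\alpha\leq 1/\|\K\|_2$, then algorithm (\ref{EQ03}) satisfies
\[
G(c^k)\leq\frac{23\,C^2\ell^2}{k},\qquad k\geq 1.
\]
\end{thm}

The range of $\alpha$ contains both values recommended by \citet{Dinuzzo10}, namely $1/\|\K\|_2$ and $1/\mathrm{tr}(\K)$. The bound applies to the last iterate because the iteration map is non-expansive, so that the steps never become longer. We will see that the steps of coordinate descent can grow by a factor exponential in $\ell$.

\section{Coordinate descent algorithms}

Coordinate descent picks an index $i$ and overwrites $c_i$ with
\begin{equation}\label{EQ04}
c_i^{+}=-J^i_{1/K_{ii}}\left(\frac{(\K c)_i}{K_{ii}}-c_i\right).
\end{equation}
Under an \emph{essentially cyclic rule}, the updates are divided into \emph{sweeps}, each containing every index and at most $T$ updates. Under the \emph{cyclic rule}, each sweep visits $1,\ldots,\ell$ in this order, and $T=\ell$. We write $c^t$ for the coefficient vector at the end of sweep $t$. For the linear kernel, $w^t=\sum_i c_i^tx_i$ denotes the corresponding weight vector, and $w^*$ the optimal one.

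\subsection{Convergence}

On a fixed SVM problem, cyclic coordinate descent converges linearly \citep{Luo92,Wang14}. The factor depends on the data, and can be arbitrarily close to one even with two examples \citep{Gladin26}. Among bounds that are uniform over the data, \citet{Beck15} obtain the order $1/k$ for the dual error and for the smallest duality gap. Their type of argument gives the following statement.

\begin{thm}\label{THM02}
If the problem is normalized and the rule is essentially cyclic, then, for $1\leq r\leq\lceil k/2\rceil$,
\[
E(c^k)\leq\frac{16\,C^2\ell^2T}{k+2},\qquad \frac1r\sum_{t=k-r+1}^{k}G(c^t)\leq\frac{16\,C^2\ell^2T}{\sqrt{kr}}.
\]
\end{thm}

The second inequality bounds the primal error of the best of the last $r$ iterates and, by convexity, that of their average. For $r=1$, its order is the square root of the order of the dual error. The same loss occurs in the general conversion from dual to primal accuracy \citep{Hush06}, which the analysis of \citet{Shalev13} for random sampling was designed to avoid. Theorem \ref{THM01} shows that the fixed-point algorithm avoids it too.

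\subsection{Lower bounds}

The closest lower bounds that we know of concern the functional minimized by the algorithm. \citet{Sun21} show that, on unconstrained quadratics, the cyclic rule can be slower than random sampling by a factor of order $\ell^2$. \citet{Gladin26} compute an SVM trajectory on which the dual error decreases slowly. Neither result is in conflict with a primal bound of order $1/k$ whose constant is polynomial in $\ell$. A gap between last and averaged iterates is known for the extragradient method in saddle point problems \citep{Golowich20}. The next theorem establishes such a gap for coordinate descent.

\begin{thm}\label{THM03}
Let $C,L,k,r$ be positive integers such that $2r\leq k$ and $4LC^2\leq kr$. There exists a linear SVM with penalty $C$ and
\[
\ell\leq 255L^4+15L^3\log(k/r)
\]
non-zero inputs in the unit disc of $\mathbb{R}^2$, on which cyclic coordinate descent gives $w^{k-r+1}=\cdots=w^k$ and
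\[
\|w^k-w^*\|_2\geq\frac{C}{30\sqrt{kr}}\left(\frac rk\right)^{1/L},\qquad
F(c^k)-F^*\geq\frac{C^2}{3\sqrt{kr}}\left(\frac rk\right)^{1/L}.
\]
\end{thm}

For fixed $L$, a number of examples of order $\log k$ already gives the exponent $1/2+1/L$. Letting $L$ grow removes the loss in the exponent.

\begin{cor}\label{COR01}
Take $L=\lceil\log(k/r)\rceil$ in Theorem \ref{THM03}. Then $\ell\leq 270L^4$, and every convex combination $c$ of $c^{k-r+1},\ldots,c^k$ satisfies
\[
F(c)-F^*\geq\frac{C^2}{9\sqrt{kr}}.
\]
\end{cor}

On these problems, Theorem \ref{THM02} is attained up to a power of $\log(k/r)$, simultaneously in $C$, $k$ and $r$. For $C=r=1$, the corollary applies to every $k\geq 12$. In particular, no last-iterate bound of the form $p(\ell)\,k^{-a}$ can hold with a polynomial $p$ and $a>1/2$. For $a=1$, the constant must be exponential.

\begin{cor}\label{COR02}
For every $N\geq1$, there exist a linear SVM with $C=1$ and $\ell=165+8N$ inputs in the unit disc of $\mathbb{R}^2$, and an integer $k$, such that cyclic coordinate descent gives
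\[
F(c^k)-F^*\geq\frac{2}{k}\left(\frac32\right)^{N}.
\]
\end{cor}

The proof of Theorem 4 of \citet{Dinuzzo10} regards (\ref{EQ04}) as an exact line search for $F$, and uses $F$ as a descent function. In fact, (\ref{EQ04}) is an exact line search for $D$. The conclusion $F(c^k)\rightarrow F^*$ is confirmed for normalized problems by Theorem \ref{THM02}, but $F$ can be far from monotone. In the example of Corollary \ref{COR01} with $C=r=1$, Theorem \ref{THM02} provides a sweep $t\leq k$ with duality gap $O(k^{-1}\log^{12}k)$, while the primal error at sweep $k$ is at least $1/(9\sqrt{k})$.

The data in Theorem \ref{THM03} have to depend on $k$, since convergence is linear on each fixed SVM problem. The next result shows that the number of examples also has to grow, whatever the kernel and the Lipschitz losses.

\begin{thm}\label{THM04}
If the problem is normalized and the rule is cyclic, then
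\[
G(c^k)\leq 18\,C^2\ell^3\,k^{-\frac12-\frac{1}{8\ell}},\qquad k\geq1.
\]
\end{thm}

A primal error of $C^2/(9\sqrt{k})$ therefore requires $8\ell\log(162\,\ell^3)\geq\log k$. The least number of examples that produces this error lies between the orders $\log k/\log\log k$ and $\log^4k$.

\section{A planar construction}\label{SEC05}

We take all the labels equal to $+1$. Any other labeling can be obtained by replacing some pairs $(x_i,1)$ with $(-x_i,-1)$, which does not affect the weight vectors. For the linear SVM, update (\ref{EQ04}) reads
\begin{equation}\label{EQ05}
c_i^+=\Pi_{[0,C]}\left(c_i+\frac{1-x_i^Tw}{\|x_i\|_2^2}\right),\qquad w^+=w+(c_i^+-c_i)x_i,
\end{equation}
where $\Pi_{[0,C]}$ is the projection onto $[0,C]$. Unless the coefficient is clipped, the update projects $w$ onto the \emph{margin line} $x_i^Tw=1$.

Fix integers $C\geq1$ and $m\geq8$, and set
\[
\vartheta:=\frac{\pi}{m},\qquad\gamma:=\cos^m\vartheta,\qquad\omega:=1+\gamma,\qquad R:=m+1,\qquad n_0:=\left\lceil\frac{C}{4(R+4)}\right\rceil.
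\]
Choose positive integers $n_1,\ldots,n_N$, which will be the durations of $N$ stages, such that
\begin{equation}\label{EQ06}
n_{j+1}\leq\gamma n_j\quad(1\leq j<N),\qquad n_1n_N\geq C^2,
\end{equation}
and define
\begin{equation}\label{EQ07}
\beta_1:=\frac{C}{4(n_0+n_1)},\qquad\beta_{j+1}:=\frac{\omega\,n_j}{n_j+n_{j+1}}\,\beta_j.
\end{equation}
The recursion can be rewritten as
\begin{equation}\label{EQ08}
\frac{\beta_{j+1}\sqrt{n_{j+1}}}{\beta_j\sqrt{n_j}}=\frac{\omega}{2\cosh(\delta_j/2)}\leq1,\qquad\delta_j:=\log\frac{n_j}{n_{j+1}}.
\end{equation}
By (\ref{EQ06}), the $\beta_j$ are non-decreasing, and (\ref{EQ08}) gives $\beta_N\leq C/(4\sqrt{n_1n_N})$. Thus,
\begin{equation}\label{EQ09}
0<\beta_1\leq\cdots\leq\beta_N\leq1/4.
\end{equation}
For $i=0,\ldots,m$, introduce the orthonormal pairs
\[
u_i:=(\sin i\vartheta,-\cos i\vartheta),\qquad v_i:=(\cos i\vartheta,\sin i\vartheta).
\]
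The optimal weight vector will turn out to be $w^*:=(R,1)$. When $w=w^*-sv_0$, we call $s$ the \emph{deficit} of $w$. The inputs are listed below in the order in which they are visited, so that each sweep consists of three steps.

\subsection*{Step 1}

The first input is the \emph{anchor} $(0,1)$. The second is the \emph{first outlier} $(-1/4,0)$. They are followed by $2R^2$ \emph{reset inputs}, all equal to $(1/R,0)$. These updates bring the weight vector to $w^*$ in every sweep.

\subsection*{Step 2}

The next input is the \emph{second outlier}, again $(-1/4,0)$. It creates a deficit during the first $n_0$ sweeps. Afterwards, its coefficient stays at the upper bound $C$.

\subsection*{Step 3}

The remaining inputs form $N$ consecutive \emph{groups}. Group $j$ consists of
\[
x_{ji}:=\frac{u_i}{d_{ji}},\qquad d_{ji}:=u_i^T(w^*-\beta_jv_0)=(R-\beta_j)\sin i\vartheta-\cos i\vartheta,\qquad i=1,\ldots,m.
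\]
We have $d_{jm}=1$, and $\sin i\vartheta\geq2/m$ for $1\leq i<m$. It follows that $1\leq d_{ji}\leq m+2$, so that all the inputs belong to the unit disc. Their total number is $\ell=3+2R^2+Nm$.

The margin lines of group $j$ pass through $w^*-\beta_jv_0$ and rotate by half a turn. Successive projections onto slowly rotating lines almost preserve the distance from the center. This classical device is used, for instance, by \citet{Kopecka14} and \citet{Evron22}. Here, we also need it to interact exactly with the clipping in (\ref{EQ05}). We say that group $j$ is at \emph{height} $H\geq0$ if its coefficients are
\[
c_{ji}=\frac{H\kappa_id_{ji}}{\omega},\qquad\kappa_i:=\sin\vartheta\cos^{i-1}\vartheta,\qquad i=1,\ldots,m.
\]

\begin{lem}\label{LEM01}
Suppose that group $j$ is at height $H$ and that the weight vector has deficit $s\in\mathbb{R}$. Let
\begin{equation}\label{EQ10}
H^+:=\big(H+\omega(s-\beta_j)\big)_+,\qquad s^+:=s-(H^+-H).
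\end{equation}
If $H,H^+\leq\omega C/4$, then the $m$ updates of the group bring it to height $H^+$ and leave the weight vector with deficit $s^+$.
\end{lem}

Hence, a group behaves as a single non-negative coordinate, over-relaxed by a factor $\omega$ that tends to two as $m$ grows. This allows us to compute the trajectory in closed form.

\begin{thm}\label{THM05}
For the above SVM, the optimal weight vector is $w^*=(R,1)$. If $k=n_0+n_1+\cdots+n_N$, then cyclic coordinate descent gives
\[
w^t=w^*-\omega\beta_Nv_0,\qquad F(c^t)-F^*\geq mC\omega\beta_N,\qquad k-n_N<t\leq k.
\]
\end{thm}

The mechanism is as follows. The first $n_0$ sweeps raise group one. During stage $j$, group $j$ descends by $\omega\beta_j$ per sweep. It overshoots its own center, and in doing so raises group $j+1$. When group $j$ reaches height zero, group $j+1$ starts to descend, faster and for a shorter time. By (\ref{EQ08}), the loss in $\beta_j\sqrt{n_j}$ is only of second order in $\delta_j$ when $\omega$ is close to two. Many gradual stages can therefore turn a speed of order $1/k$, sustained for about $k$ sweeps, into a speed of order $1/\sqrt{k}$ in a single sweep. The same principle makes a chain of elastic collisions between gradually decreasing masses transmit almost all of its energy.

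\subsection*{Variants}

\begin{enumerate}
\item \textbf{Stopping within a sweep.} Place two copies of the example in orthogonal planes of $\mathbb{R}^4$, and visit one after the other. While one copy is being updated, the other retains its end-of-sweep value. The bounds of Theorem \ref{THM03} then hold after every single update of the last $r-1$ sweeps.
\item \textbf{Positive definite kernels.} The first $k$ iterates depend continuously on $\K$, and so does $F(c^t)-F(c^*)$ for a fixed vector $c^*$. Hence, the bound on the primal error holds with half the constant for $(1-\eta)\K+\eta\mathbf{I}$, when $\eta>0$ is small enough.
\item \textbf{Non-integer penalty.} For real $C\geq1$, take the example with penalty $\lfloor C\rfloor$ and multiply its inputs by $\sqrt{\lfloor C\rfloor/C}$. Coefficients and objective values are multiplied by $C/\lfloor C\rfloor$, so that the bounds hold with half the constants.
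\end{enumerate}

\section{Conclusions}

We have shown that the Jacobi and Gauss-Seidel algorithms for regularized kernel methods have different worst-case primal guarantees. With constants polynomial in the number of examples, the last iterate of the former has error $O(1/k)$, whereas the optimal order for the latter is $1/\sqrt{k}$. The lower bound concerns the output at a prescribed time, rather than the first time a given accuracy is reached. The order $1/k$ is recovered by monitoring the duality gap or by averaging, and a window of final sweeps must have length of order $k$, up to logarithmic factors, to achieve it. Our construction uses a fixed cyclic order. It settles the exponent for the class of essentially cyclic rules, but leaves open whether the Aitken double sweep or the randomized cyclic rule, taken individually, does better. The optimal polynomial dependence on $\ell$ is also left open.

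\appendix

\section*{Appendix A}

This appendix collects the standard facts needed for the upper bounds.

\subsection*{Conjugate functions}

Let $f$ be finite-valued and convex, and let $f^*(\xi):=\sup_z(\xi^Tz-f(z))$. Then $f(z)+f^*(\xi)\geq\xi^Tz$. Equality holds if and only if $\xi\in\partial f(z)$, which is equivalent to $z\in\partial f^*(\xi)$ \citep[Theorem 23.5]{Rockafellar70}. The resolvent $J_{\alpha}$ is everywhere defined, single-valued and non-expansive.

For all $c,c'$, the above inequality gives
\[
F(c')+D(c)\geq\frac{(c-c')^T\K(c-c')}{2}\geq0,
\]
so that $E(c)\geq0$. For a normalized problem, we have $f^*(0)\leq0$, and therefore
\begin{equation}\label{EQ11}
E(0)\leq F^*\leq f(0)\leq C^2\ell^2.
\end{equation}
If $-c\in\partial f(z)$, then $|c_i|\leq C$ and $f^*(-c)=-c^Tz-f(z)$. In this case,
\begin{equation}\label{EQ12}
G(c)=f(\K c)-f(z)+c^T(\K c-z)\leq2C\|\K c-z\|_1.
\end{equation}

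\subsection*{A recurrence}

\begin{lem}\label{LEM02}
Let $M>0$ and $0\leq E_0\leq M$. Suppose that $0\leq E_t\leq b_t$ and $b_t^2\leq M(E_{t-1}-E_t)$ for all $t\geq1$. Then
\[
E_t\leq\frac{2M}{t+2},\qquad\frac1r\sum_{t=k-r+1}^kb_t\leq\frac{2M}{\sqrt{kr}},\qquad1\leq r\leq\lceil k/2\rceil.
\]
\end{lem}

\begin{proof}
We have $E_t+E_t^2/M\leq E_{t-1}$. The function $x+x^2/M$ is increasing for $x\geq0$, and its value at $2M/(t+2)$ is $2M(t+4)/(t+2)^2\geq2M/(t+1)$. The first bound follows by induction. Summing over the last $r$ indices, we obtain $\sum b_t^2\leq ME_{k-r}\leq4M^2/k$. The Cauchy-Schwarz inequality gives the second bound.
\end{proof}

\section*{Appendix B}

In the following, $E_t:=E(c^t)$. We start with the results of section \ref{SEC05}, on which the lower bounds depend.

\begin{proof}[Proof of Lemma \ref{LEM01}]
At any height in $[0,\omega C/4]$, the coefficients of the group belong to $[0,C]$, since $\kappa_id_{ji}\leq\pi(m+2)/m<4$ for $m\geq8$.

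Let $p_i:=(\cos^i\vartheta)\,v_i$. From $v_{i-1}=\cos\vartheta\,v_i+\sin\vartheta\,u_i$, we obtain
\[
p_{i-1}-p_i=\kappa_iu_i,\qquad u_i^Tp_{i-1}=\kappa_i,\qquad p_0=v_0,\qquad p_m=-\gamma v_0.
\]
Set $o:=w^*-\beta_jv_0$, $\sigma:=s-\beta_j$ and $\eta:=(H^+-H)/\omega$. By (\ref{EQ10}), either $\eta=\sigma$, or else $\eta>\sigma$ and $H^+=0$.

We prove by induction on $i$ that the $i$-th update changes $c_{ji}$ by $\eta\kappa_id_{ji}$, and thus changes $w$ by $\eta\kappa_iu_i$. If this is true for the previous updates, then, just before the $i$-th one,
\[
w-o=-\sigma v_0+\eta(v_0-p_{i-1}).
\]
Since $x_{ji}^To=1$ and $\|x_{ji}\|_2=1/d_{ji}$, the argument of the projection in (\ref{EQ05}) is
\[
\frac{H\kappa_id_{ji}}{\omega}+d_{ji}\,u_i^T(o-w)=\frac{H^+\kappa_id_{ji}}{\omega}+d_{ji}(\sigma-\eta)\sin i\vartheta.
\]
If $\eta=\sigma$, this number is $H^+\kappa_id_{ji}/\omega\in[0,C]$, and is not clipped. Otherwise, $H^+=0$ and the number is non-positive, so that the new coefficient is zero. In both cases, the new coefficient is $H^+\kappa_id_{ji}/\omega$, as claimed. The total change of $w$ is $\eta(p_0-p_m)=(H^+-H)v_0$.
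\end{proof}

\begin{proof}[Proof of Theorem \ref{THM05}]
Denote by $4U$ and $4V$ the coefficients of the first and second outlier, so that $U,V\in[0,C/4]$, and by $S$ the sum of the coefficients of the reset inputs. Call a state \emph{regular} if the anchor has coefficient one, each group $j$ is at some height $H_j\geq0$, and
\begin{equation}\label{EQ13}
\sum_{j=1}^NH_j\leq\omega V.
\end{equation}
Since $\sum_i\kappa_iu_i=\omega v_0$, the weight vector in a regular state is
\[
w=\Big(\frac SR-U-V+\sum_jH_j,\;1\Big).
\]
The very first update sets the coefficient of the anchor to one, and produces a regular state. In a regular state, updating the anchor has no effect. We may thus regard the initial state as regular.

\emph{Step 1 of a sweep.} Consider a sweep that starts from a regular state. After the update of the first outlier, either $U=C/4$, or the margin of this input is at least one, meaning that the first component of $w$ satisfies $w_1\leq-4$. At this time, the value of $S$ that would give $w_1=R$ is
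\[
S':=S+R(R-w_1)=R\Big(R+U+V-\sum_jH_j\Big).
\]
We have $S'\leq R(R+C/2)\leq2R^2C$. If $U=C/4$, then $\sum_jH_j\leq2V\leq U+V$, so that $S'\geq0$. If $w_1\leq-4$, then $S'>S\geq0$. Hence, $S'\in[0,2R^2C]$.

The update of a reset input moves $S$ toward $S'$. It either reaches $S'$, after which the remaining reset inputs do nothing, or stops earlier with its coefficient at the bound in that direction. If all the $2R^2$ updates stopped earlier, we would have $S'>2R^2C$ or $S'<0$. Therefore, step 1 ends with $w=w^*$.

\emph{Steps 2 and 3.} By (\ref{EQ05}), the second outlier now increases $V$ by
\[
q_t:=\min\{R+4,\;C/4-V\},
\]
where $t$ is the index of the sweep, and leaves the deficit $s=q_t$. Since $C$ and $R$ are integers, this recursion gives
\[
q_t\geq\frac14\quad(t\leq n_0),\qquad\sum_{t=1}^{n_0}q_t=\frac C4,\qquad q_t=0\quad(t>n_0).
\]
Consider the scalar process that, in sweep $t$, starts from $s=q_t$ and applies (\ref{EQ10}) for $j=1,\ldots,N$. We solve it below, and check that it satisfies (\ref{EQ13}) at the end of each of the first $k$ sweeps. All its heights are then at most $\omega C/4$. By Lemma \ref{LEM01} and induction on $t$, it follows that the algorithm agrees with the scalar process, and that every sweep ends in a regular state.

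\emph{The first $n_0$ sweeps.} By (\ref{EQ09}), we have $q_t\geq\beta_1$. The height $H_1$ increases by $\omega(q_t-\beta_1)\in[0,\omega q_t]$, and the deficit becomes $\beta_1-\gamma(q_t-\beta_1)\leq\beta_1$. The other groups stay at height zero, and (\ref{EQ13}) is preserved. At the end of sweep $n_0$,
\[
H_1=\omega(C/4-n_0\beta_1)=\omega\beta_1n_1.
\]

\emph{Stage $j$.} Suppose that, at the end of sweep $n_0+\cdots+n_{j-1}$, we have $H_j=\omega\beta_jn_j$ and all the other heights are zero. In each of the next $n_j$ sweeps, step 3 starts with $s=0$. The groups before $j$ stay at zero. The height $H_j$ decreases by $\omega\beta_j$, and the deficit becomes $\omega\beta_j$.

If $j<N$, put $\rho:=n_{j+1}/n_j$, so that $\omega\beta_j=(1+\rho)\beta_{j+1}$ by (\ref{EQ07}). Then, $H_{j+1}$ increases by $\omega\rho\beta_{j+1}$, and the deficit becomes
\[
(1+\rho)\beta_{j+1}-\omega\rho\beta_{j+1}=(1-\gamma\rho)\beta_{j+1}\in[0,\beta_{j+1}].
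\]
By (\ref{EQ09}), the subsequent groups stay at zero. After $n_j$ sweeps, we have $H_j=0$ and $H_{j+1}=\omega\beta_{j+1}n_{j+1}$, which is the starting configuration of stage $j+1$.

In every sweep of every stage, the sum of the heights decreases by the final deficit, which is non-negative. Thus, (\ref{EQ13}) is preserved. Each of the $n_N$ sweeps of stage $N$ ends with deficit $\omega\beta_N$, which proves the formula for $w^t$.

\emph{Optimality of $w^*$.} Give coefficient $1$ to the anchor, $C$ to both outliers, $(R+C/2)/(2R)\in[0,C]$ to each reset input, and $0$ to the groups. The resulting weight vector is $w^*$. The anchor and the reset inputs have margin one, the outliers have negative margin, and
\[
x_{ji}^Tw^*=1+\frac{\beta_j\sin i\vartheta}{d_{ji}}\geq1.
\]
Hence $-c\in\partial f(\K c)$, and the duality gap is zero by (\ref{EQ12}).

\emph{The primal error.} Move from $w^*$ to $w^*-sv_0$, with $s\geq0$. The losses of the anchor and of the groups vanish at $w^*$, and cannot decrease. The losses of the reset inputs increase by $2RCs$ in total. Those of the outliers decrease by at most $Cs/2$, and the regularization term decreases by at most $Rs$. The objective thus increases by at least
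\[
(2RC-C/2-R)s\geq(R-1/2)Cs\geq mCs.
\]
Taking $s=\omega\beta_N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM01}]
Let $h:=c^t-c^{t-1}$ and $z:=\K c^{t-1}+h/\alpha$. Equation (\ref{EQ03}) is equivalent to $-c^t\in\partial f(z)$. Hence $f^*(-c^{t-1})\geq f^*(-c^t)+z^Th$, and
\[
E_{t-1}-E_t\geq\frac{\|h\|_2^2}{\alpha}-\frac{h^T\K h}{2}\geq\frac{\|h\|_2^2}{2\alpha}.
\]
We also have $z-\K c^t=(\mathbf{I}-\alpha\K)h/\alpha$ and $\|\mathbf{I}-\alpha\K\|_2\leq1$. By (\ref{EQ12}),
\[
G(c^t)\leq b_t:=\frac{2C\sqrt{\ell}}{\alpha}\|h\|_2,\qquad b_t^2\leq8C^2\ell^2(E_{t-1}-E_t).
\]
In view of (\ref{EQ11}), Lemma \ref{LEM02} applies with $M=8C^2\ell^2$. The iteration map is non-expansive, so that $b_t$ is non-increasing. Taking $r=\lceil k/2\rceil$, we get $b_k\leq2\sqrt2M/k\leq23C^2\ell^2/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM02}]
Consider a single update from $c$ to $c^+$, and let $h:=c_i^+-c_i$. Equation (\ref{EQ04}) is equivalent to
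\begin{equation}\label{EQ14}
-c_i^+\in\partial f_i\big((\K c^+)_i\big).
\end{equation}
Hence $f_i^*(-c_i)\geq f_i^*(-c_i^+)+h(\K c^+)_i$. Expanding the quadratic term of $D$ around $c^+$, we obtain
\begin{equation}\label{EQ15}
D(c)-D(c^+)\geq\frac{K_{ii}h^2}{2}.
\end{equation}
Let $P_t$ be the sum of $\sqrt{K_{ii}}\,|h|$ over the updates of sweep $t$. By (\ref{EQ15}) and the Cauchy-Schwarz inequality, $P_t^2\leq2T(E_{t-1}-E_t)$.

Let $z_i^t$ be the value of $(\K c)_i$ just after the last update of index $i$ in sweep $t$. From (\ref{EQ14}) and $|K_{ij}|\leq\sqrt{K_{ii}K_{jj}}$, it follows that
\begin{equation}\label{EQ16}
-c^t\in\partial f(z^t),\qquad\big|(\K c^t)_i-z_i^t\big|\leq\sqrt{K_{ii}}\,P_t.
\end{equation}
By (\ref{EQ12}), we have $G(c^t)\leq b_t:=2C\ell P_t$. Both claims now follow from Lemma \ref{LEM02} with $M=8C^2\ell^2T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM03}]
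We use the construction with $m=10L^2$. Then
\[
\gamma\geq\left(1-\frac{\vartheta^2}{2}\right)^m\geq1-\frac{\pi^2}{2m}\geq1-\frac{1}{2L^2},
\]
which implies
\begin{equation}\label{EQ17}
\gamma\geq\frac{L}{L+1},\qquad\omega\geq\frac32,\qquad\log\frac2\omega\leq\frac{1}{3L^2}.
\end{equation}

\emph{Choice of the durations.} The hypotheses give $n_0\leq C\leq k/2$, so that $k':=k-n_0\geq k/2\geq r$. Define
\[
\tau_1:=r,\qquad\tau_{p+1}:=\lceil(1+1/L)\tau_p\rceil,
\]
and observe that $\tau_p<\tau_{p+1}\leq2\tau_p$. Let $N\geq1$ be the largest integer such that $\tau_1+\cdots+\tau_N\leq k'$, and set
\[
n_1:=k'-\sum_{p=1}^{N-1}\tau_p,\qquad n_j:=\tau_{N+1-j}\quad(2\leq j\leq N).
\]
Then $n_0+\cdots+n_N=k$, and $\tau_N\leq n_1<\tau_N+\tau_{N+1}\leq3\tau_N$. In particular, $r\leq n_N\leq3r$, including when $N=1$. Moreover, $n_{j+1}\leq Ln_j/(L+1)\leq\gamma n_j$ for $1\leq j<N$. Summing a geometric series, we find $k/2\leq k'\leq(L+1)n_1\leq2Ln_1$, so that
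\[
n_1n_N\geq\frac{kr}{4L}\geq C^2.
\]
Thus, (\ref{EQ06}) holds. Since $n_1\geq n_N$, we also have $n_1\geq C\geq n_0$, and therefore
\begin{equation}\label{EQ18}
\beta_1\sqrt{n_1}\geq\frac{C}{8\sqrt{n_1}}\geq\frac{C}{8\sqrt k}.
\end{equation}

\emph{Number of examples.} From $r(1+1/L)^{N-1}\leq k$ and $\log(1+1/L)\geq(\log2)/L$, we get
\begin{equation}\label{EQ19}
N-1\leq\frac32L\log(k/r).
\end{equation}
Since $R\leq11L^2$,
\[
\ell=3+2R^2+Nm\leq3+242L^4+10L^2+15L^3\log(k/r),
\]
which gives the stated bound on $\ell$.

\emph{Total loss.} If $N\geq2$, then $\delta_1\leq\log6$. For $2\leq j<N$, we have $\delta_j\leq1/L+1/n_{j+1}$, and hence
\[
\frac{\delta_j^2}{8}\leq\frac{1}{4L^2}+\frac{1}{4n_{j+1}^2}.
\]
The numbers $n_1,\ldots,n_N$ are distinct positive integers, so that the sum of their inverse squares is at most $\pi^2/6$. Using $\log\cosh(\delta/2)\leq\delta^2/8$ together with (\ref{EQ08}), (\ref{EQ17}) and (\ref{EQ19}), we obtain
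\begin{align*}
\log\frac{\beta_1\sqrt{n_1}}{\beta_N\sqrt{n_N}}
&\leq\sum_{j=1}^{N-1}\left(\log\frac2\omega+\frac{\delta_j^2}{8}\right)\\
&\leq\frac{7(N-1)}{12L^2}+\frac{\pi^2}{24}+\frac{(\log6)^2}{8}\leq\frac1L\log\frac kr+1.
\end{align*}
By (\ref{EQ18}), $n_N\leq3r$ and $\omega\geq3/2$, it follows that
\[
\omega\beta_N\geq\frac{3C}{16\,e\sqrt{3kr}}\left(\frac rk\right)^{1/L}\geq\frac{C}{30\sqrt{kr}}\left(\frac rk\right)^{1/L}.
\]
Since $n_N\geq r$ and $m\geq10$, Theorem \ref{THM05} gives all the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR01}]
We have $\log(k/r)\leq L$, so that $\ell\leq270L^4$ and $(r/k)^{1/L}\geq1/e>1/3$. All the convex combinations have weight vector $w^k$, and $F$ depends only on the weight vector.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR02}]
Take $C=1$, $m=8$ and $n_j=100^{N-j}$ for $1\leq j\leq N$. Then $R=9$, $n_0=1$, $\ell=165+8N$ and $\gamma=((2+\sqrt2)/4)^4>0.53$. Condition (\ref{EQ06}) holds, and $\beta_{j+1}/\beta_j=100\,\omega/101>3/2$. For $k=n_0+\cdots+n_N$, we have $\beta_1\geq1/(4k)$. By Theorem \ref{THM05},
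\[
F(c^k)-F^*\geq8\omega\beta_N\geq\frac2k\left(\frac32\right)^N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM04}]
We apply convexity between pairs of iterates, rather than between an iterate and a minimizer. This idea is familiar from last-iterate analyses of subgradient methods \citep{Shamir13}.

Keep the notation of the proof of Theorem \ref{THM02}, with $M=8C^2\ell^3$. Let $\|h\|_d:=(\sum_iK_{ii}h_i^2)^{1/2}$, so that $P_t\leq\sqrt\ell\,\|c^t-c^{t-1}\|_d$. Put $n:=\lceil k/2\rceil$ and, for $p=1,\ldots,n$,
\[
a_p:=\|c^{k-p+1}-c^{k-p}\|_d,\qquad S_p:=a_1+\cdots+a_p,\qquad A_p:=a_1^2+\cdots+a_p^2.
\]
Since $G(c^k)\leq2C\ell P_k$, we have
\begin{equation}\label{EQ20}
G(c^k)^2\leq\frac{Ma_1^2}{2},
\end{equation}
and we may assume that $a_1>0$. By (\ref{EQ15}), $A_p\leq2(E_{k-p}-E_k)$.

Let $1\leq p<n$ and $t:=k-p$. By (\ref{EQ16}), the vector $\xi:=\K c^t-z^t$ is a subgradient of $D$ at $c^t$, and $|\xi_i|\leq\sqrt{\ell K_{ii}}\,a_{p+1}$. Therefore,
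\[
A_p\leq2\xi^T(c^t-c^k)\leq2\ell a_{p+1}\|c^t-c^k\|_d\leq2\ell a_{p+1}S_p.
\]
This has two consequences. First, by Bernoulli's inequality,
\[
A_{p+1}=A_p+a_{p+1}^2\geq A_p\left(1+\frac{a_{p+1}}{2\ell S_p}\right)\geq A_p\left(\frac{S_{p+1}}{S_p}\right)^{1/(2\ell)}.
\]
Second, $S_{p+1}^2-S_p^2\geq2a_{p+1}S_p\geq a_1^2/\ell$, so that $S_n^2\geq na_1^2/\ell$. Combining the two, and using Theorem \ref{THM02}, we get
\[
a_1^2\left(\frac n\ell\right)^{1/(4\ell)}\leq a_1^2\left(\frac{S_n}{a_1}\right)^{1/(2\ell)}\leq A_n\leq2E_{k-n}\leq\frac{8M}{k}.
\]
By (\ref{EQ20}),
\[
G(c^k)\leq\frac{2M}{\sqrt k}\left(\frac{2\ell}{k}\right)^{1/(8\ell)}.
\]
The claim follows from $(2\ell)^{1/(8\ell)}\leq e^{1/(4e)}<9/8$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beck et~al.(2015)]{Beck15}
A.~Beck, E.~Pauwels, and S.~Sabach. The cyclic block conditional gradient method for convex optimization problems. \emph{SIAM Journal on Optimization}, 25(4):2024--2049, 2015.

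\bibitem[Dinuzzo(2010)]{Dinuzzo10}
F.~Dinuzzo. Fixed-point and coordinate descent algorithms for regularized kernel methods. arXiv preprint, August 2010.

\bibitem[Evron et~al.(2022)]{Evron22}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? In \emph{Conference on Learning Theory}, 2022.

\bibitem[Gladin and Ibodova(2026)]{Gladin26}
E.~Gladin and E.~Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

\bibitem[Golowich et~al.(2020)]{Golowich20}
N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Hsieh et~al.(2008)]{Hsieh08}
C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S.~S. Keerthi, and S.~Sundararajan. A dual coordinate descent method for large-scale linear SVM. In \emph{International Conference on Machine Learning}, pages 408--415, 2008.

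\bibitem[Hush et~al.(2006)]{Hush06}
D.~Hush, P.~Kelly, C.~Scovel, and I.~Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. \emph{Journal of Machine Learning Research}, 7:733--769, 2006.

\bibitem[Kim and Fessler(2016)]{Kim16}
D.~Kim and J.~A. Fessler. Fast dual proximal gradient algorithms with rate $O(1/k^{1.5})$ for convex minimization. arXiv:1609.09441, 2016.

\bibitem[Kopeck\'a and M\"uller(2014)]{Kopecka14}
E.~Kopeck\'a and V.~M\"uller. A product of three projections. \emph{Studia Mathematica}, 223:175--186, 2014.

\bibitem[Luo and Tseng(1992)]{Luo92}
Z.-Q. Luo and P.~Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. \emph{Journal of Optimization Theory and Applications}, 72:7--35, 1992.

\bibitem[Rockafellar(1970)]{Rockafellar70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

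\bibitem[Shalev-Shwartz and Zhang(2013)]{Shalev13}
S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\bibitem[Shamir and Zhang(2013)]{Shamir13}
O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Sun and Ye(2021)]{Sun21}
R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185:487--520, 2021.

\bibitem[Wang and Lin(2014)]{Wang14}
P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. \emph{Journal of Machine Learning Research}, 15:1523--1548, 2014.

\end{thebibliography}

\end{document}
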